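# Solving the Decoding Game: A Sharp Threshold between NP and PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Decoding Game of Chen, Hagrass and Klusowski, Strategist generates $T$ tokens, while Nature may move each next-token distribution by $\epsilon$ in total variation to lower their likelihood. Without Nature, the game is Maximum a Posteriori (MAP) decoding, which is NP-complete. We ask how much harder Nature makes it. For $0<\epsilon<1/2$, the answer changes at the approximation ratio $m=\lceil 1/\epsilon\rceil-1$. A single fixed text achieves ratio $m$, and approximation at this ratio is NP-complete. At every smaller ratio the problem is PSPACE-complete, and samplers of polynomial size cannot guarantee such a ratio unless the polynomial hierarchy collapses. A second transition appears when the probabilities exceeding $\epsilon$ are bounded away from it. Additive error $T^{1-\eta}$ remains PSPACE-complete for every $\eta>0$. Error $\delta T$, however, is reached by $O(\delta^{-2})$ rounds of KL-regularized reweighting, regardless of the horizon, which places the problem in the polynomial hierarchy. The main tool for hardness is an interactive proof for PSPACE that stays sound when the prover controls almost all of the verifier's coins.

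## 1 Introduction

A decoding strategy turns the next-token probabilities of a language model $\widehat{\mathbb P}$ into a text. The classical target is the MAP sequence, but open-ended generation usually relies on sampling from truncated distributions. Chen et al. (2024) explained this practice through the *Decoding Game*

$$
\max_{\mathbb Q}\ \min_{\mathbb P\in N(\widehat{\mathbb P})}\ \mathbb E_{\mathbb Q}\log \mathbb P(X_1,\dots,X_T).
$$

Here Strategist picks the law $\mathbb Q$ of the text. Nature picks a measure whose next-token distributions all lie within total variation (TV) distance $\epsilon$ of the model's. Chen et al. solved the case $T=1$, where the optimal strategy truncates and randomizes. For longer texts they noted that dynamic programming takes exponential time and used the one-step solution at every position. They suggested reinforcement learning as a possible route to the global solution.

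Dynamic programming is equally expensive at $\epsilon=0$, where an optimal strategy is just a string and its payoff is easy to check. So this argument does not reveal the computational effect of the adversary. This paper asks: *is minimax decoding harder than MAP decoding, and at what accuracy does the difference appear?*

### 1.1 Motivation and our approach

**First thought.** Nature looks computationally harmless. It writes no tokens, its best response has a closed form, and its only effect is an $\ell_\infty$ penalty on each sampling distribution. The game has no chance moves either. One might expect MAP decoding with a convex correction.

**Second thought.** The penalty pays Strategist to toss coins. If the model makes the penalty large at some positions and small at others, a good text interleaves random tokens with deliberate choices. Such a text resembles the transcript of an interactive proof, with Strategist playing both parties.

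**Proofs with biased coins.** Strategist can also bias the coins, at a price. The hardness of approximating the game is therefore governed by how much bias a proof system can survive. We use this connection in both directions. A very tolerant proof system gives tight hardness for the game, and an algorithm for the game gives a limit on proof systems.

### 1.2 Contribution

Let $C^*$ be the negative of the game's value. Let the *sensitivity* $G$ be the largest value of $\log(\hat p/(\hat p-\epsilon))$ over next-token probabilities $\hat p>\epsilon$.

- **A sharp threshold.** Approximating $C^*$ is NP-complete at ratios $\rho\ge m=\lceil1/\epsilon\rceil-1$, and PSPACE-complete at ratios $1<\rho<m$ (Section 4.1).

- **Hardness with fixed probabilities.** Additive error $T^{1-\eta}$ is PSPACE-complete with only three tokens and two fixed next-token distributions. Both PSPACE results also rule out small samplers, however trained, unless the polynomial hierarchy PH collapses (Section 4.2).

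- **Horizon-free convergence.** An explicit sequence of $\lceil G^2\log(1/\epsilon)/\delta^2\rceil$ reweightings comes within $\delta T$ of the global optimum (Section 4.3).

- **Consequences for interactive proofs.** PSPACE has public-coin proofs with $R$ coins and soundness error $2^{-(1-\alpha)R}$, for every $\alpha>0$. An error exponentially small in the total *communication* is possible only for languages in PH (Theorem 4.2 and Corollary 4.7).

The table summarizes the results for the game. In its last column, $G$ is bounded by a sufficiently large constant depending on $\epsilon$.

| Accuracy | General models | Bounded sensitivity |
|---|---|---|
| Ratio $\rho\ge m$ | NP-complete | In NP |
| Ratio $1<\rho<m$ | PSPACE-complete | In PH; NP-hard for $\rho$ near 1 |
| Additive error $T^{1-\eta}$ | PSPACE-complete | PSPACE-complete |

## 2 Related works

### 2.1 Theory and complexity of decoding

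Noarov et al. (2025) and Ji et al. (2026) derive sampling rules from one-step optimization problems. Papagiannis et al. (2026) study a sequence-level program with an entropy constraint, whose solution is a single Gibbs measure.

MAP decoding is NP-hard for recurrent networks (Chen et al., 2018). Pachet and Roy (2026) work with succinctly described models, as we do. They show that the MAP threshold problem is NP-complete and that exact conditioning is #P-hard. Lin et al. (2021) and Arnon et al. (2026) limit the distributions that efficient autoregressive models can express. These hardness results involve no adversary. We know of no earlier classification of the multi-step Decoding Game.

### 2.2 Games and interactive proofs

PSPACE-hardness, including hardness of approximation, is classical for games with chance moves (Papadimitriou, 1985; Condon et al., 1997). There the coins are outside the player's control. The Decoding Game is instead a deterministic decision process with state-rectangular reward uncertainty (cf. Wiesemann et al., 2013; Derman et al., 2021). With two equally likely usable tokens, its recursion has the form of the randomized Littlestone dimension of Filmus et al. (2023). A sharp ratio separating two complexity classes is known for succinct VC dimension (Mossel and Umans, 2002).

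Our proof system builds on Lund et al. (1992) and Shamir (1992). It uses the arithmetization of Shen (1992) and the standard merging of claims along a curve (see Goldwasser et al., 2015). Randomness-efficient error reduction (Bellare et al., 1993; Zuckerman, 1997) reaches error $2^{-k}$ by spending at least order $k$ coins *in each round*. We need about $k$ coins in total. Dodis et al. (2004) treat Santha–Vazirani sources, in which every coin retains some randomness, and Bishop and Dodis (2016) treat corrupted channels.

### 2.3 Mirror descent

Our algorithm combines the smoothing of Nesterov (2005) with mirror descent under relative smoothness (Bauschke et al., 2017; Lu et al., 2018). The telescoping argument goes back to Arimoto (1972); see Naiss and Permuter (2013) for a sequential version of his algorithm. What we add is that the smoothed game has a relative smoothness constant independent of $T$, together with the consequences for complexity.

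## 3 Formulation

### 3.1 Notations

Logarithms are natural and $[d]=\{1,\dots,d\}$. Vectors are boldface, $\circ$ is the entrywise product, and $\Delta(A)$ is the simplex on $A$. The next-token distributions of $\widehat{\mathbb P}$ and $\mathbb Q$ after a prefix $x$ are $\hat{\boldsymbol p}(x)$ and $\boldsymbol q(x)$. We write $\mathrm{FP}^{O}$ for polynomial-time functions with oracle $O$, and $\Sigma_j$ for the $j$th level of PH. Hardness refers to polynomial-time many-one reductions. A promise problem belongs to a class if some language in the class agrees with it on the promise.

### 3.2 The game as a computational problem

Fix a rational $\epsilon\in(0,1/2)$. An instance consists of $d$ and $T$ in unary and a Boolean circuit mapping each prefix $x\in[d]^{<T}$ to a rational probability vector $\hat{\boldsymbol p}(x)$. The loss of a strategy and the optimal loss are

$$
C(\mathbb Q)=\max_{\mathbb P\in N(\widehat{\mathbb P})}\mathbb E_{\mathbb Q}[-\log\mathbb P(X_1,\dots,X_T)],\qquad C^*=\min_{\mathbb Q}C(\mathbb Q).
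$$

We impose Assumption 4.2 of Chen et al. (2024) at every prefix.

**Assumption 3.1.** For all $x$, $\ \min_i\hat p_i(x)\le\epsilon<\max_i\hat p_i(x)$.

The tokens in $A(x)=\{i:\hat p_i(x)>\epsilon\}$ are *usable*, as is a sequence whose tokens are all usable. We have $1\le|A(x)|\le m$, where $m=\lceil1/\epsilon\rceil-1$. For $\epsilon\ge1/2$ there would be just one usable sequence, so the game would be trivial.

**Definition 3.2.** For fixed $\rho>1$, the problem $\mathrm{Gap}_\rho$ is to distinguish $C^*\le\theta$ from $C^*>\rho\theta$. All thresholds $\theta$ are positive integer multiples of $\log2$, with the integer given in unary.

### 3.3 Eliminating Nature

For $i\in A(x)$, put

$$
c_i(x)=-\log\hat p_i(x),\qquad g_i(x)=\log\frac{\hat p_i(x)}{\hat p_i(x)-\epsilon}.
$$

Thus $G=\max_{x,i}g_i(x)$. Define the step loss on $\Delta(A(x))$ by

$$
\lambda_x(\boldsymbol q)=\boldsymbol q^\top\boldsymbol c(x)+\|\boldsymbol g(x)\circ\boldsymbol q\|_\infty .
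$$

The formula in the next lemma is due to Chen et al. (2024, Section 3.3 and Theorem 4.3).

**Lemma 3.3.** If $\mathbb Q$ is supported on usable sequences, then

$$
C(\mathbb Q)=\mathbb E_{\mathbb Q}\sum_{t=1}^T\lambda_{X_{<t}}(\boldsymbol q(X_{<t})).
$$

Otherwise $C(\mathbb Q)=\infty$. Moreover, $C^*\ge\epsilon T$, and $C^*$ can be computed to polynomially many bits in polynomial space.

From now on, strategies are supported on usable sequences.

## 4 Theoretical analysis

We first treat general models and then models of bounded sensitivity. All proofs are in Appendix A.

### 4.1 General models: a sharp threshold

Outputting a fixed usable text $y$ has loss $-\sum_t\log(\hat p_{y_t}(y_{<t})-\epsilon)$. The best such text, $y^\circ$, is the MAP sequence for the discounted weights $\hat p_i-\epsilon$.

**Theorem 4.1.** Under Assumption 3.1:

1. We have $C(y^\circ)\le mC^*$. For every $\rho\ge m$, $\mathrm{Gap}_\rho$ is NP-complete.
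2. For every $1<\rho<m$, $\mathrm{Gap}_\rho$ is PSPACE-complete. For any fixed $\eta>0$, hardness holds for models with $m+1$ tokens, two distinct next-token distributions, and $G\le T^\eta$.

The second part rests on a statement about interactive proofs. A *protocol* over $[m]$ consists of a length $M$, a set $I\subseteq[M]$ of $R$ coin positions, and a circuit $\mathrm{acc}:[m]^M\to\{0,1\}$. A *prover* chooses the symbol at each other position as a function of the preceding symbols. Let $S$ be the maximum, over provers, of the number of coin sequences in $[m]^R$ that lead to acceptance. The optimal acceptance probability is $S/m^R$.

**Theorem 4.2.** Fix an integer $m\ge2$ and $\alpha>0$. From a quantified Boolean formula, one can construct in polynomial time a protocol over $[m]$ with $R\ge4$ such that

$$
S=m^R\ \text{ if the formula is true},\qquad 1+S\le e^{\alpha R}\ \text{ if it is false}.
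$$

**Why the ratio is $m$.** A uniform choice among $m$ equally sensitive tokens costs $g/m$ in penalty, while a deterministic choice costs $g$. On a false formula, Theorem 4.2 forces Strategist to fix almost every coin in order to be accepted. Almost the whole benefit of randomization is then lost.

**Why repetition does not suffice.** In the usual proof of $\mathrm{IP}=\mathrm{PSPACE}$, controlling one round is enough to cheat. Repeating that proof leaves the required fraction of controlled coins unchanged. Our verifier works on all $r$ levels of the proof in every round, uses one challenge for all of them, and never discards a claim. Any $r$ rounds with effective challenges then expose a lie, wherever they occur.

### 4.2 Bounded sensitivity: sublinear error

The instances behind Theorem 4.1(2) have probabilities exponentially close to $\epsilon$. At finer accuracy, PSPACE-hardness persists without them.

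**Theorem 4.3.** There are two distributions $\boldsymbol u,\boldsymbol u'$ on three tokens, depending only on $\epsilon$, such that the following hold for models with $\hat{\boldsymbol p}(x)\in\{\boldsymbol u,\boldsymbol u'\}$ for all $x$.

1. For every $\eta>0$, distinguishing $C^*\le\theta$ from $C^*>\theta+T^{1-\eta}$ is PSPACE-complete.
2. For some $\rho>1$, $\mathrm{Gap}_\rho$ is NP-hard.

The difficulty is that Strategist is now also paid for randomizing the prover's messages. We make coins more expensive to bias by replacing each with a majority vote. The resilience of majority to adaptive interference was studied by Lichtenstein et al. (1989).

Hardness of evaluation might still leave room for a short description of a good strategy, as it does for MAP. The next result excludes this. A *sampler* is any circuit mapping uniform random bits to a text.

**Corollary 4.4.** Either of the following implies $\mathrm{PSPACE}=\mathrm{PH}$, and hence a collapse of PH.

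1. For some $1<\rho<m$, every instance has a polynomial-size sampler of loss at most $\rho C^*$.
2. For some $\eta>0$, every instance in Theorem 4.3 has a polynomial-size sampler of loss at most $C^*+T^{1-\eta}$.

**Limits of training.** The sampler may depend arbitrarily on the instance and may use lookahead or hidden state. Unless PH collapses, the best constant ratio that small samplers can guarantee is exactly $m$, and a deterministic output attains it.

### 4.3 Bounded sensitivity: linear error

A constant error per token behaves differently. For a strategy $\mathbb Q$ with full support on usable sequences, let $\boldsymbol\gamma(x)$ be the Euclidean projection of $\boldsymbol g(x)\circ\boldsymbol q(x)/\delta$ onto $\Delta(A(x))$. This is a smoothed response of Nature, which attacks token $i$ with probability $\gamma_i(x)$. Define

$$
\ell^{\mathbb Q}(y)=\sum_{t=1}^T\Big[c_{y_t}+\gamma_{y_t}g_{y_t}-\frac\delta2\|\boldsymbol\gamma\|_2^2\Big](y_{<t}).
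$$

> **Algorithm 1: Global reweighting**
>
> **Input:** $\delta>0$ and a bound $\bar G\ge G$.
>
> 1. Set $\beta=\bar G^2/(2\delta)$ and $K=\lceil\bar G^2\log(1/\epsilon)/\delta^2\rceil$.
> 2. Let $\mathbb Q_0$ sample with $q_i\propto\hat p_i\mathbf 1_{(\hat p_i>\epsilon)}$, the $\epsilon$-sampling rule of Hewitt et al. (2022).
> 3. For $k=0,\dots,K-1$, set $\mathbb Q_{k+1}(y)\propto\mathbb Q_k(y)\exp(-\ell^{\mathbb Q_k}(y)/\beta)$.
> 4. Return $\mathbb Q_K$.

**Theorem 4.5.** Under Assumption 3.1, Algorithm 1 satisfies $C(\mathbb Q_K)\le C^*+\delta T$.

**Corollary 4.6.** Fix rational $\bar G,\delta>0$. There is $j=O(1+\bar G^2\log(1/\epsilon)/\delta^2)$ such that, on models with $G\le\bar G$, the following are computable in $\mathrm{FP}^{\Sigma_j}$:

- an estimate of $C^*$ with error at most $\delta T$;
- the next-token distributions of a strategy with loss at most $C^*+\delta T$.

Consequently, $\mathrm{Gap}_\rho$ on these models is in PH for every $\rho>1$.

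**Reinforcement learning.** Each round minimizes $\mathbb E_{\mathbb Q}\ell^{\mathbb Q_k}+\beta\,\mathrm{KL}(\mathbb Q\|\mathbb Q_k)$ over $\mathbb Q$. This is the usual KL-regularized fine-tuning problem with a fixed reward. A round need not be efficient, but the number of rounds depends on neither the horizon nor the vocabulary.

**The role of precision.** If $\epsilon$ and the probabilities are floating-point numbers with $b$-bit significands, then $G\le\log(1+2^b)$. At fixed precision, a polynomial-time MAP algorithm would therefore yield every fixed per-token accuracy in polynomial time, since it would imply $\mathrm P=\mathrm{PH}$. Corollary 4.6 also shows that, unless PH collapses, $T^\eta$ cannot be replaced by a constant in Theorem 4.1, and $T^{1-\eta}$ cannot be replaced by $\delta T$ in Theorem 4.3.

**Long messages are necessary.** The prover in Theorem 4.2 sends far more symbols than the verifier. By the next corollary, this cannot be avoided unless PH collapses.

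**Corollary 4.7.** Fix $\alpha>0$. Suppose a language has polynomial-time constructible protocols over $[2]$, with $S=2^R$ on members and $S/2^R\le e^{-\alpha M}$ on non-members. Then the language is in PH.

## 5 Conclusion

Nature raises the complexity of decoding from NP to PSPACE, although it never changes a token. For general models, the change occurs exactly when one asks for a ratio below $\lceil1/\epsilon\rceil-1$. Under bounded sensitivity, PSPACE-hardness holds at polynomially small error per token, while constant error per token needs only a constant number of reweightings.

The lower bounds are worst-case statements about models given by circuits. They do not show that trained language models are hard instances. It remains open whether the $\delta^{-2}$ dependence of the number of rounds is optimal, and whether the level of PH in Corollary 4.6 can be made independent of $\delta$.

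## A Proofs

### A.1 Proof of Lemma 3.3, and three tools

Nature optimizes separately at each prefix. If $q_i>0$ for an unusable token at a prefix of positive probability, Nature sets $p_i=0$ and the loss is infinite.

Otherwise, take a feasible $\boldsymbol p$ and put $s_i=(\hat p_i-p_i)_+/\epsilon$, so that $\sum_i s_i\le1$. For usable $i$, convexity gives

$$
-\log p_i\le-\log(\hat p_i-s_i\epsilon)\le c_i+s_ig_i .
$$

Hence $-\boldsymbol q^\top\log\boldsymbol p\le\lambda_x(\boldsymbol q)$. Nature attains equality by moving mass $\epsilon$ from a maximizer of $q_ig_i$ to an unusable token, which exists by Assumption 3.1.

Some usable $i$ has $q_i\ge\hat p_i$, and $g_i\ge\epsilon/\hat p_i$. Every step therefore costs at least $\epsilon$.

The optimal remaining loss vanishes on complete sequences and satisfies

$$
C^*(x)=\min_{\boldsymbol q\in\Delta(A(x))}\Big\{\lambda_x(\boldsymbol q)+\sum_iq_iC^*(xi)\Big\}.\tag{1}
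$$

This is a linear program whose value is 1-Lipschitz, in the supremum norm, in each of $\boldsymbol c$, $\boldsymbol g$ and $(C^*(xi))_i$. Rounding errors thus add over the $T$ levels. Depth-first evaluation with polynomial precision uses polynomial space. ∎

This proves all our claims of membership in PSPACE. We will also use the following tools.

**Concatenation.** Place $J$ copies of a model end to end, each reading only its own tokens. By (1), the horizon and optimal loss are multiplied by $J$. The set of next-token distributions is unchanged.

**Lemma A.1.** Let $\boldsymbol u,\boldsymbol u'$ be fixed rational distributions satisfying Assumption 3.1, with minimal step losses $v<v'$. Suppose tokens 1 and 2 are usable under $\boldsymbol u$. For every $1<\rho<v'/v$, $\mathrm{Gap}_\rho$ is NP-hard on models using only these distributions.

*Proof.* Take a CNF formula with $n$ variables. The first $n$ positions use $\boldsymbol u$ and encode an assignment, with token 1 meaning false and any other token true. The next $H$ positions use $\boldsymbol u$ if the assignment is satisfying, and $\boldsymbol u'$ otherwise. A satisfiable formula gives $C^*\le Hv+O(n)$. An unsatisfiable one gives $C^*\ge Hv'$. Taking $H$ to be a large constant multiple of $n$ gives the gap, with room to round the threshold. ∎

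**Fact A.2** (Stockmeyer, 1985, relativized). Let $w(z,y)\ge0$ be a rational-valued function in $\mathrm{FP}^{\Sigma_j}$, where $y$ ranges over strings of length polynomial in $|z|$. Given $z$ and an integer $n$ in unary, $\sum_yw(z,y)$ can be approximated within a factor $1+1/n$ in $\mathrm{FP}^{\Sigma_{j+2}}$.

The usual statement has weights in $\{0,1\}$. For rational weights, scale by $2^{\mathrm{poly}}$, round to integers, and count the pairs $(y,i)$ with $i$ between 1 and the rounded weight of $y$.

### A.2 Proof of Theorem 4.2

**Arithmetization.** We may assume the formula is prenex, with variables $z_1,\dots,z_n$ quantified in this order and a 3-CNF matrix with $s\ge1$ clauses. Over any field, the matrix agrees on Boolean points with an efficiently evaluable polynomial of degree at most $3s$.

For a polynomial $f$ and a variable $z_v$, let $a$ and $b$ denote the restrictions of $f$ to $z_v=0$ and $z_v=1$. Define

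$$
\forall_vf=ab,\qquad \exists_vf=a+b-ab,\qquad L_vf=(1-z_v)a+z_vb .
$$

Start from the matrix polynomial. For $v=n,\dots,1$, apply $L_1,\dots,L_n$ and then the quantifier of $z_v$. This produces $f_r,f_{r-1},\dots,f_0$, where $r=n(n+1)$ and $f_r$ is the matrix polynomial.

The operators $L_v$ preserve values on Boolean points, so $f_0(\boldsymbol0)$ is the truth value of the formula. Quantifiers act only on multilinear polynomials. Hence all individual degrees are at most $3s$, and all total degrees are at most $D=3sn$. For each $j\in[r]$, there are an index $v=v(j)$ and an explicit function $\Phi_j$ with

$$
f_{j-1}(\boldsymbol z)=\Phi_j\big(z_v,\ f_j(\boldsymbol z|_{v\leftarrow0}),\ f_j(\boldsymbol z|_{v\leftarrow1})\big).\tag{2}
$$

**The protocol.** Choose a polynomially bounded integer $N\ge2$ with

$$
\log(8ND)+r\log m\le\alpha N.\tag{3}
$$

Work in a field $\mathbb F$ of size $2^{N\lceil\log_2m\rceil}$, which can be constructed in deterministic polynomial time (Shoup, 1990). Fix an injection $[m]^N\to\mathbb F$. Also fix $2N$ distinct points $\omega_{l,b}\in\mathbb F$, for $l\in[N]$ and $b\in\{0,1\}$.

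The verifier keeps lists $\mathcal L_0,\dots,\mathcal L_r$. An entry $(\boldsymbol z,a)$ of $\mathcal L_j$ is the claim $f_j(\boldsymbol z)=a$. Initially $\mathcal L_0$ contains $(\boldsymbol0,1)$ and the other lists are empty. Each of $N$ rounds has four steps.

1. For each $j\in[r]$, enumerate $\mathcal L_{j-1}$ as $(\boldsymbol z^l,a^l)_l$. It has at most $N$ entries. Compute by Lagrange interpolation a curve $\Gamma_j:\mathbb F\to\mathbb F^n$ of degree less than $2N$ with $\Gamma_j(\omega_{l,b})=\boldsymbol z^l|_{v(j)\leftarrow b}$. For an empty list, take $\Gamma_j=\boldsymbol0$.
2. The prover sends univariate polynomials $h_1,\dots,h_r$ of degree at most $2ND$.
3. For every $j$ and every entry of $\mathcal L_{j-1}$, the verifier checks that $a^l=\Phi_j(z^l_{v(j)},h_j(\omega_{l,0}),h_j(\omega_{l,1}))$.
4. The next $N$ positions are coins and specify one challenge $\zeta\in\mathbb F$. For every $j\in[r]$, the verifier appends $(\Gamma_j(\zeta),h_j(\zeta))$ to $\mathcal L_j$.

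The verifier accepts if all checks pass and all claims in the final list $\mathcal L_r$ are true, which it tests directly. Prover messages are fixed-length coefficient lists, with symbol 1 read as bit 0 and any other symbol as bit 1. The protocol is constructible in polynomial time and has $R=N^2$.

**Completeness.** If the formula is true, the prover sends $h_j(\cdot)=f_j(\Gamma_j(\cdot))$. All claims remain true and all checks pass by (2). Thus $S=m^R$.

**Soundness.** Suppose the formula is false, and fix a prover. The *depth* is the largest index of a list containing a false claim. It starts at 0 and never decreases. On an accepted transcript it never reaches $r$.

Consider a round of an accepted transcript that starts at depth $j-1$. Then $h_j\ne f_j(\Gamma_j(\cdot))$ as polynomials, since otherwise Step 3 and (2) would make all claims in $\mathcal L_{j-1}$ true. Call a challenge *lucky* if these two polynomials agree at it. There are at most $2ND$ lucky challenges, and their set is determined by the earlier challenges. Any other challenge adds a false claim to $\mathcal L_j$ and raises the depth.

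An accepted coin sequence therefore has fewer than $r$ unlucky rounds. It can be reconstructed, round by round, from the set of unlucky rounds, their challenges, and the rank of every remaining challenge in its lucky set. Hence

$$
S\le2^N\,m^{Nr}\,(2ND)^N .
$$

By (3), $1+S\le(8ND\,m^r)^N\le e^{\alpha N^2}$. ∎

### A.3 Proof of Theorem 4.1

Put $\sigma_0=(1/m-\epsilon)/2$. Since $m\epsilon<1\le(m+1)\epsilon$, we have $0<\sigma_0<\epsilon$. For rational $0<\sigma\le\sigma_0$, define a distribution on $m+1$ tokens by

$$
\boldsymbol u_\sigma=\big(\epsilon+\sigma,\dots,\epsilon+\sigma,\ 1-m(\epsilon+\sigma)\big).
$$

Its last entry lies in $(0,\epsilon)$, so its usable tokens are exactly $[m]$. Each has $c_i\le\log(1/\epsilon)$ and $g_i=g_\sigma:=\log(1+\epsilon/\sigma)$.

**Part 1.** There are at most $m$ usable tokens, so $\lambda_x(\boldsymbol q)\ge\boldsymbol q^\top(\boldsymbol c+\boldsymbol g)/m$. For every strategy,

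$$
C(\mathbb Q)\ge\frac1m\,\mathbb E_{\mathbb Q}\sum_t(c_{X_t}+g_{X_t})(X_{<t})\ge\frac1mC(y^\circ).
$$

Let $\rho\ge m$. A usable $y$ with $C(y)\le m\theta$ exists when $C^*\le\theta$, and does not exist when $C^*>\rho\theta$. The condition reads $\prod_t(\hat p_{y_t}(y_{<t})-\epsilon)\ge e^{-m\theta}$, a comparison of rationals. So $\mathrm{Gap}_\rho$ is in NP.

For hardness, apply Lemma A.1 to $\boldsymbol u_{\sigma_0}$ and $\boldsymbol u_\sigma$. The minimal step loss of the latter is at least $g_\sigma/m$, which tends to infinity as $\sigma\to0$.

**Embedding a protocol.** Given a protocol over $[m]$ and a value $\sigma$, define a model of horizon $T=(m+1)M$.

- A position $t\le M$ uses $\boldsymbol u_\sigma$ if $t\in I$, and $\boldsymbol u_{\sigma_0}$ otherwise.
- The last $mM$ positions use $\boldsymbol u_{\sigma_0}$ if the first $M$ tokens form an accepted transcript, and $\boldsymbol u_\sigma$ otherwise.

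Write $g=g_\sigma$ and $\kappa=\log(1/\epsilon)+g_{\sigma_0}$. Abbreviate $\boldsymbol q_t=\boldsymbol q(X_{<t})$ and $\mathrm{acc}=\mathrm{acc}(X_1,\dots,X_M)$.

If $S=m^R$, Strategist can follow an always-accepted prover and sample uniformly on $I$. This gives

$$
C^*\le gR/m+\kappa T.\tag{4}
$$

After a rejection, each of the last $mM$ steps costs at least $g/m$. So every strategy satisfies

$$
C(\mathbb Q)\ge g\,\mathbb E_{\mathbb Q}\Big[\sum_{t\in I}\|\boldsymbol q_t\|_\infty+M(1-\mathrm{acc})\Big].\tag{5}
$$

We also claim that

$$
\mathbb E_{\mathbb Q}\Big[\mathrm{acc}\cdot\prod_{t\in I}\|\boldsymbol q_t\|_\infty^{-1}\Big]\le S.\tag{6}
$$

Let $S(x)$ be the largest number of accepting coin continuations that a prover can achieve from the prefix $x$. It equals $\mathrm{acc}(x)$ at length $M$, $\sum_iS(xi)$ before a coin position, and $\max_iS(xi)$ before any other position. In the last two cases we have, respectively,

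$$
\sum_i\frac{q_i}{\|\boldsymbol q\|_\infty}S(xi)\le S(x),\qquad \sum_iq_iS(xi)\le S(x).
$$

Backward induction gives (6).

**Part 2.** Since $\rho<m$, we can fix $\alpha>0$ with $1-\alpha>\rho(1/m+\alpha)$. Embed the protocol of Theorem 4.2 with $\sigma=\sigma_02^{-bT}$, where $b\ge(\kappa+2)/(\alpha\log2)$ is a constant integer. The probabilities have polynomial bit length. Also $g\ge bT\log2$, so $\kappa T+2\le\alpha gR$.

Compute a threshold $\theta$ between $gR/m+\kappa T$ and $gR/m+\kappa T+2$. Then $\theta\le(1/m+\alpha)gR$. For a true formula, (4) gives $C^*\le\theta$.

For a false formula, fix any strategy and put $Y=\sum_{t\in I}(1-\|\boldsymbol q_t\|_\infty)\le M$. Since $e^{1-a}\le1/a$ on $(0,1]$, inequality (6) gives

$$
\mathbb E\,e^{Y-M(1-\mathrm{acc})}\le\mathbb E[\mathrm{acc}\cdot e^Y]+1\le S+1\le e^{\alpha R}.
$$

By Jensen's inequality, $\mathbb E[Y-M(1-\mathrm{acc})]\le\alpha R$. Substituting in (5) yields

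$$
C^*\ge(1-\alpha)gR>\rho\theta .
$$

This proves PSPACE-hardness. Finally, $G=O(T)$. Concatenating polynomially many copies and scaling $\theta$ preserves the gap and makes $G$ at most the $\eta$th power of the new horizon. ∎

### A.4 Proof of Theorem 4.3

Choose rationals with $\max\{\epsilon,(1-\epsilon)/2\}<a'<a<1/2$, and set

$$
\boldsymbol u=(a,a,1-2a),\qquad\boldsymbol u'=(a',a',1-2a').
$$

Both have usable set $[2]$. Put $g=\log(a/(a-\epsilon))$ and $v=-\frac12\log(a(a-\epsilon))$. A step under $\boldsymbol u$ with *bias* $b=\|\boldsymbol q\|_\infty-1/2$ costs exactly $v+gb$. The minimal step loss under $\boldsymbol u'$ is $v'=-\frac12\log(a'(a'-\epsilon))>v$. Part 2 follows from Lemma A.1.

**Construction.** Apply Theorem 4.2 over $[2]$ with $\alpha=1/4$. Since $R\ge4$, false formulas have $S\le e^{R/4}\le2^R/4$. Put $\Lambda=gM/2+4$, and choose polynomially bounded integers

$$
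H\ge\frac{8\Lambda}{v'-v},\qquad s\ge\frac{4\Lambda}g,\qquad N\ge(8sR)^2\ \text{ odd}.
$$

Replace each coin position by a block of $N$ *votes*, and decode the block as its majority. All positions of this expanded transcript use $\boldsymbol u$. Append $H$ positions, which use $\boldsymbol u$ if the decoded transcript is accepted and $\boldsymbol u'$ otherwise. Let $T_0$ be the total length.

**True formulas.** Follow an always-accepted prover, and sample uniformly at the votes and appended positions. This gives $C^*\le vT_0+gM/2$.

**False formulas.** Suppose some strategy has loss at most $vT_0+\Lambda$. Let $B$ be the sum of its biases over all votes. Then

$$
g\,\mathbb EB+(v'-v)H\Pr(\text{rejection})\le\Lambda .
$$

Hence $\mathbb EB\le\Lambda/g$, and the decoded transcript is accepted with probability at least $7/8$.

We generate the votes through a coupling. At a vote $t$ with bias $b_t$, draw a fresh uniform $U_t\in[2]$. If $U_t$ is the less likely token under $\boldsymbol q_t$, flip it with probability $2b_t$. The result $X_t$ has conditional law $\boldsymbol q_t$. The total number $W$ of flips satisfies $\mathbb EW=\mathbb EB$, so $\Pr(W\ge s)\le1/4$.

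Form a *fair transcript* from Strategist's actual prover symbols and the block majorities of the $U_t$. Each such majority is uniform conditionally on everything before its block. By backward induction, the conditional probability that the fair transcript is accepted, given a history with fair prefix $x$, is at most $S(x)/2^{R(x)}$. Here $R(x)$ counts the remaining coins. So the fair transcript is accepted with probability at most $1/4$.

If $W<s$ and the two transcripts differ, then in some block the number of $U_t$ equal to 1 is within $s$ of $N/2$. There are $2s$ such integers, and each has probability at most $N^{-1/2}$. Over all blocks, this event has probability at most $2sR/\sqrt N\le1/4$.

The decoded transcript is thus accepted with probability at most $3/4$, a contradiction. Therefore $C^*>vT_0+gM/2+4$.

**Amplification.** Choose a threshold $\theta_0$ between $vT_0+gM/2$ and $vT_0+gM/2+2$. Concatenate $J=T_0^{\lceil1/\eta\rceil}$ copies. The new optimal loss is at most $J\theta_0$ for true formulas and exceeds $J\theta_0+2J$ for false ones. The horizon $T=JT_0$ satisfies $T^{1-\eta}\le J$. ∎

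### A.5 Proof of Corollary 4.4

We first estimate the loss of a given sampler. One NP query tests whether it can output an unusable sequence. If it cannot, its next-token probabilities at reachable prefixes are ratios of counts of random seeds. Fact A.2 approximates them to inverse-polynomial accuracy in $\mathrm{FP}^{\Sigma_2}$.

All $c_i$ and $g_i$ are polynomially bounded, because the model's probabilities have polynomial bit length. So for each seed we can approximate the sum of step losses along its output by a nonnegative rational, again to inverse-polynomial accuracy. A second application of Fact A.2 averages over the seeds. This estimates the loss to any inverse-polynomial accuracy in $\mathrm{FP}^{\Sigma_4}$.

Under hypothesis 1, fix $\rho<\rho'<m$. To solve $\mathrm{Gap}_{\rho'}$, guess a sampler and estimate its loss. On a yes-instance, some guess has loss at most $\rho\theta$. On a no-instance, every guess has loss above $\rho'\theta$. Theorem 4.1 then gives $\mathrm{PSPACE}\subseteq\Sigma_5$.

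Under hypothesis 2, argue in the same way using Theorem 4.3 with $\eta/2$. ∎

### A.6 Proof of Theorem 4.5

We prove a version with inexact updates, which is needed for Corollary 4.6. Suppose round $k$ uses a function $\tilde\ell_k$ with $|\tilde\ell_k-\ell^{\mathbb Q_k}|\le\xi$ on all usable sequences. Put

$$
F_k=-\beta\log\mathbb E_{\mathbb Q_k}e^{-\tilde\ell_k/\beta}.
$$

We will show that

$$
C(\mathbb Q_K)-\frac{\delta T}2-\xi\ \le\ F_{K-1}\ \le\ C^*+\frac{\delta T}2+K\xi .\tag{7}
$$

The theorem is the case $\xi=0$.

**Smoothing.** At a prefix $x$, let

$$
\psi(\boldsymbol z)=\max_{\boldsymbol\gamma\in\Delta(A(x))}\Big\{\boldsymbol\gamma^\top\boldsymbol z-\frac\delta2\|\boldsymbol\gamma\|_2^2\Big\}.
$$

The maximizer is the projection of $\boldsymbol z/\delta$ onto the simplex. For $\boldsymbol z\ge0$, we have $\|\boldsymbol z\|_\infty-\delta/2\le\psi(\boldsymbol z)\le\|\boldsymbol z\|_\infty$. Let $C_\delta$ be the loss in Lemma 3.3 with $\psi$ in place of $\|\cdot\|_\infty$. Then

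$$
C_\delta\le C\le C_\delta+\delta T/2.\tag{8}
$$

**Relative smoothness.** Let $\boldsymbol\gamma$ be the maximizer at $\boldsymbol z$. By strong concavity, the objective at $\boldsymbol z$ of any other $\boldsymbol\gamma'$ is at most $\psi(\boldsymbol z)-\frac\delta2\|\boldsymbol\gamma'-\boldsymbol\gamma\|_2^2$. Add $\boldsymbol\gamma'^\top(\boldsymbol z'-\boldsymbol z)$ and maximize over $\boldsymbol\gamma'$. This gives the upper bound in

$$
0\le\psi(\boldsymbol z')-\Big(\boldsymbol\gamma^\top\boldsymbol z'-\frac\delta2\|\boldsymbol\gamma\|_2^2\Big)\le\frac{\|\boldsymbol z'-\boldsymbol z\|_2^2}{2\delta},
$$

and the lower bound holds by the definition of $\psi$.

Take $\boldsymbol z=\boldsymbol g\circ\boldsymbol q$ and $\boldsymbol z'=\boldsymbol g\circ\boldsymbol q'$. The entries of $\boldsymbol q'-\boldsymbol q$ sum to zero, so $\|\boldsymbol q'-\boldsymbol q\|_\infty\le\frac12\|\boldsymbol q'-\boldsymbol q\|_1$. With Pinsker's inequality,

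$$
\|\boldsymbol z'-\boldsymbol z\|_2^2\le\frac{\bar G^2}2\|\boldsymbol q'-\boldsymbol q\|_1^2\le\bar G^2\,\mathrm{KL}(\boldsymbol q'\|\boldsymbol q).
$$

Sum these bounds over prefixes, weighted by their probabilities under $\mathbb Q'$. By the chain rule for KL divergence,

$$
\mathbb E_{\mathbb Q'}\ell^{\mathbb Q}\le C_\delta(\mathbb Q')\le\mathbb E_{\mathbb Q'}\ell^{\mathbb Q}+\beta\,\mathrm{KL}(\mathbb Q'\|\mathbb Q).\tag{9}
$$

The chain rule absorbs the sum over positions, which is why $\beta$ has no factor of $T$.

**Telescoping.** All iterates have full support on usable sequences. For every $\mathbb Q'$, the update rule gives

$$
\mathbb E_{\mathbb Q'}\tilde\ell_k+\beta\,\mathrm{KL}(\mathbb Q'\|\mathbb Q_k)=F_k+\beta\,\mathrm{KL}(\mathbb Q'\|\mathbb Q_{k+1}).\tag{10}
$$

Taking $\mathbb Q'=\mathbb Q_{k+1}$ and then $\mathbb Q'=\mathbb Q_k$, and using (9), we obtain

$$
C_\delta(\mathbb Q_{k+1})-\xi\le F_k\le C_\delta(\mathbb Q_k)+\xi .
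$$

With (8), this proves the first inequality in (7). It also shows that $F_{k+1}\le F_k+2\xi$.

Now take $\mathbb Q'$ in (10) to be an optimal strategy $\mathbb Q^*$. By (8) and (9),

$$
F_k\le C^*+\xi+\beta\big[\mathrm{KL}(\mathbb Q^*\|\mathbb Q_k)-\mathrm{KL}(\mathbb Q^*\|\mathbb Q_{k+1})\big].
$$

Every usable sequence has $\mathbb Q_0$-probability at least $\epsilon^T$, so $\mathrm{KL}(\mathbb Q^*\|\mathbb Q_0)\le T\log(1/\epsilon)$. Averaging over $k$ gives

$$
F_{K-1}\le\frac1K\sum_{k=0}^{K-1}F_k+(K-1)\xi\le C^*+\frac{\beta T\log(1/\epsilon)}K+K\xi .
$$

Our choices of $\beta$ and $K$ give $\beta\log(1/\epsilon)/K\le\delta/2$, which proves (7). ∎

### A.7 Proof of Corollary 4.6

Run Algorithm 1 with accuracy parameter $\delta/2$, and let $\xi=\delta/(4(K+1))$. We construct rational weight functions $w_k\in\mathrm{FP}^{\Sigma_{2k}}$, positive exactly on usable sequences, whose normalizations $\mathbb Q_k$ are inexact iterates as in Appendix A.6.

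Start with $w_0=\mathbb Q_0$. Given $w_k$, the next-token probabilities of $\mathbb Q_k$ are ratios of sums of $w_k$. Fact A.2 approximates them to any inverse-polynomial accuracy in $\mathrm{FP}^{\Sigma_{2k+2}}$, at every usable prefix.

Projection onto a simplex is 1-Lipschitz and computable in polynomial time, and $|\ell^{\mathbb Q_k}|=O(T)$. With the same oracle, we can therefore compute a positive rational $e_k(y)$ such that

$$
\big|-\beta\log e_k(y)-\ell^{\mathbb Q_k}(y)\big|\le\xi .
$$

Set $w_{k+1}=w_ke_k$. As $K$ is constant, all lengths and running times remain polynomial.

By (7), $|F_{K-1}-C^*|\le\delta T/4+\delta/4$. Also

$$
F_{K-1}=-\beta\log\frac{\sum_yw_K(y)}{\sum_yw_{K-1}(y)}.
$$

Fact A.2 approximates this within $\delta/2$ in $\mathrm{FP}^{\Sigma_{2K+2}}$, which gives the estimate of $C^*$.

Inequality (7) also gives $C(\mathbb Q_K)\le C^*+\delta T/2+\delta/4$. With the same oracle, compute vectors in $\Delta(A(x))$ within $\ell_1$ distance $\zeta$ of the next-token distributions of $\mathbb Q_K$. Step losses are bounded by $\bar\kappa=\log(1/\epsilon)+\bar G$ and are $\bar\kappa$-Lipschitz in $\ell_1$. Coupling the two strategies shows that their losses differ by at most $2\bar\kappa T^2\zeta$. Taking $\zeta\le\delta/(8\bar\kappa T^2)$ gives the required strategy.

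Finally, $C^*\ge\epsilon T$, so the estimate has relative error at most $\delta/\epsilon$. A sufficiently small constant $\delta$ solves $\mathrm{Gap}_\rho$. ∎

### A.8 Proof of Corollary 4.7

We may assume $\alpha\le1$. We may also assume $M\ge2/\alpha$, since shorter protocols can be evaluated directly. Use the embedding of Appendix A.3 with $\epsilon=2/5$, so that $m=2$ and $T=3M$. Choose a *constant* $\sigma$ with $g\alpha/4\ge3\kappa+9$. On members, (4) gives $C^*\le gR/2+3\kappa M$.

On non-members, put $b_t=\|\boldsymbol q_t\|_\infty-1/2$ and $B=\sum_{t\in I}b_t$. Since $2\|\boldsymbol q_t\|_\infty\le e^{2b_t}$, inequality (6) gives

$$
\mathbb E\,e^{-2B-2M(1-\mathrm{acc})}\le2^{-R}S+e^{-2M}\le2e^{-\alpha M}.
$$

By Jensen's inequality,

$$
\mathbb E[B+M(1-\mathrm{acc})]\ge\frac{\alpha M-\log2}2\ge\frac{\alpha M}4 .
$$

Hence (5) gives $C^*\ge gR/2+3\kappa M+3T$. The two cases differ by at least $3T$, and the sensitivity is constant. Corollary 4.6 with $\delta=1$ distinguishes them in PH. ∎
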